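# Free-form Flows Have Nowhere to Stop: Generic Absence of Full-Rank Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-form flows replace the gradient of the log-determinant by a cheap surrogate. In function space, the resulting update vanishes at the maximum likelihood solutions. We ask whether it vanishes anywhere once encoder and decoder are finite networks. For fully connected tanh networks of any depth and width, in dimension at least two, it vanishes only at collapsed encoders. Precisely, for every reconstruction weight and almost every data set with at least twice as many points as parameters, the encoder's Jacobian determinant is identically zero at every critical point. The cause is a torque which the surrogate exerts on the latent frame. In a solvable model, a full-rank critical point exists exactly when the covariance of the data commutes with their projected Fisher information. Otherwise, for large reconstruction weight, training approaches a steady rotation whose angular velocity we compute.

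## 1 INTRODUCTION

Normalizing flows traditionally obtain tractable likelihoods by restricting the architecture. Free-form flows (FFF; Draxler et al., 2024) instead train an unconstrained encoder–decoder pair, and substitute the decoder's Jacobian for the inverse of the encoder's. Their justification is a theorem on functions: the exact solutions are critical points of the surrogate loss.

A finite network rarely contains an exact solution. For an ordinary loss this is harmless, since a best approximation is again a critical point. The surrogate update is not a gradient, so that argument is unavailable. Before asking whether its critical points are good or stable, one should therefore ask: *does a free-form flow have any critical point that could be a flow?*

We find that for standard tanh networks it typically has none. Rotating the latent space does not change the model, so critical points come in orbits. For a true gradient, the same symmetry makes the equations along the orbit redundant. For the surrogate they are not redundant, and there are more equations than effective unknowns. Most of our work goes into proving that this count is valid at every full-rank parameter, including those with redundant neurons.

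Our contributions are:

- We compute the torque of the surrogate on the latent frame, and show how to remove it without changing the generated distribution (Section 3, Appendix B).
- We prove that deep tanh free-form flows have no full-rank critical point for almost every sufficiently large data set. We also give a regime in which training neither collapses nor diverges, and never slows down (Section 4).
- We solve a model in which training converges to a rotation and weight averaging collapses the generator (Section 5).

## 2 RELATED WORK

The surrogate is due to Sorrenson et al. (2024) and Draxler et al. (2024), with a layerwise predecessor in Keller et al. (2021). The closest result is Theorem 4.3 of Draxler et al. It describes critical points in function space, so our theorem does not contradict it, but shows that their existence does not carry over to networks. Rafae and Landwehr (2026) study the alignment of surrogate and reconstruction gradients. To our knowledge, the existence of critical points in parameter space has not been examined.

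Other stop-gradient updates are known to be non-conservative. For flow maps, Shen et al. (2026) and Nath et al. (2026) analyze stationarity and convergence in function space. GAN training can circle an equilibrium (Mescheder et al., 2018), whereas in our setting the equilibrium itself is missing.

Gradients are orthogonal to symmetry orbits, a fact exploited by Kunin et al. (2021). That general equivariant vector fields drift along orbits is classical (Field, 1980; Krupa, 1990), and underlies the rotating phases of Fruchart et al. (2021). We borrow this mechanism. The classical genericity statements allow arbitrary equivariant perturbations of the field, while we may only move data points.

Our proof uses the pole method from network identifiability (Fefferman, 1994; Fukumizu, 1996; Vlačić and Bölcskei, 2021). Lemma A.2 is a theorem of Grohs and Trödler (2026), which we recover from an independence statement that we also need elsewhere. The dimension count adapts an argument of Sontag (2002), and the pruning step reverses the embeddings of Fukumizu and Amari (2000).

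## 3 METHOD

### 3.1 Free-form Flows

Let $f:\mathbb R^D\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^D$ be smooth networks with joint parameter $\vartheta\in\mathbb R^n$. Free-form flows have $d=D$, and the injective flows of Sorrenson et al. have $d<D$. Write $G=g\circ f$. Let $J_f$ be the Jacobian of $f$ at $x$, and $J_g$ that of $g$ at $f(x)$. Averaged over the Hutchinson vector, the surrogate loss is

$$\mathcal L^g=\mathbb E_x\Big[\tfrac12\|f\|^2-\operatorname{tr}\big(J_f\,\mathtt{SG}(J_g)\big)+\beta\|G-x\|^2\Big]+P(\vartheta).$$

Here $\mathtt{SG}$ stops gradients. The optional weight decay $P$ is $\lambda/2$ times the sum of squared weights, biases excluded. For $d=D$, the exact loss $\mathcal L^{f^{-1}}$ has $\log|\det J_f|$ in place of the trace.

Let $\delta$ denote differentiation in a parameter direction $\xi$. Backpropagation returns $V(\vartheta)=\mathbb E_x v(\vartheta,x)+\nabla P(\vartheta)$, where

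$$\langle v(\vartheta,x),\xi\rangle=f\cdot\delta f-\operatorname{tr}(\delta J_f\,J_g)+2\beta\,(G-x)\cdot\delta G.\tag{1}$$

A *critical point* is a zero of $V$. The *training flow* is $\dot\vartheta=-V(\vartheta)$.

### 3.2 Latent Torque

Suppose the encoder ends in an affine layer $z=Ay+a$, and the decoder sees $z$ only through an affine layer $Bz+b$. A matrix $Q\in O(d)$ acts isometrically on parameters by

$$Q\cdot(A,a,B)=(QA,\,Qa,\,BQ^T).$$

This preserves the generated distribution, and (1) gives $V(Q\cdot\vartheta)=Q\cdot V(\vartheta)$. The tangent vectors to an orbit are $\Lambda\cdot\vartheta=(\Lambda A,\Lambda a,-B\Lambda)$ with $\Lambda$ skew.

**Theorem 3.1.** *Let $\mathcal J=\mathbb E_x[J_fJ_g]$, and suppose $\mathcal I=AA^T+aa^T+B^TB$ is invertible. The orthogonal projection of $-V$ onto the tangent space of the orbit is $\Omega\cdot\vartheta$, where*

$$\Omega\,\mathcal I+\mathcal I\,\Omega=\mathcal J^T-\mathcal J.\tag{2}$$

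*Proof.* Along $\Lambda\cdot\vartheta$ we have $\delta f=\Lambda f$, $\delta G=0$ and $\delta P=0$. Hence $\langle -V,\Lambda\cdot\vartheta\rangle=\frac12\operatorname{tr}\Lambda^T(\mathcal J^T-\mathcal J)$. Also $\langle\Omega\cdot\vartheta,\Lambda\cdot\vartheta\rangle=\frac12\operatorname{tr}\Lambda^T(\Omega\mathcal I+\mathcal I\Omega)$. Equate the two for all skew $\Lambda$. ∎

We call $\mathcal J^T-\mathcal J$ the *torque*. It is zero for exact inverses and for $d=1$.

## 4 THEORY

We first rule out full-rank critical points, and then describe the consequences for training. Proofs are in Appendix A.

In this section $f$ and $g$ are fully connected networks without skip connections. Each has at least one hidden layer and an affine output layer. The activation is $\sigma_s(t)=s\tanh(t/s)$ with a fixed $s>0$. Either all layers have biases or none do. The mean $\mathbb E_x$ runs over data $x_1,\dots,x_N$.

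### 4.1 Critical Points

**Theorem 4.1.** *Fix such an architecture with $2\le d\le D$. Fix $\beta>0$, $\lambda\ge0$ and $N\ge2n$. For all data sets outside a closed null subset of $(\mathbb R^D)^N$, every critical point of $\mathcal L^g$ satisfies*

$$\operatorname{rank}J_f(x)<d\qquad\text{for all }x\in\mathbb R^D.$$

*For $d=D$, the exact loss is therefore infinite at every critical point of the surrogate.*

The conclusion holds almost surely for independent samples from any density. It covers unstable critical points as well as stable ones. The exact loss behaves differently.

**Proposition 4.2.** *Let $d=D$, let $\lambda>0$, and let all hidden widths be at least $D$. For every data set, $\mathcal L^{f^{-1}}$ has a global minimizer, and there $\det J_f(x_i)\ne0$ for all $i$.*

Minibatches and Hutchinson noise do not remove the obstruction.

**Corollary 4.3.** *For a data set as in Theorem 4.1, let $\vartheta_{t+1}=\vartheta_t-\eta_t(V(\vartheta_t)+\zeta_t)$, with bounded deterministic steps $\eta_t>0$ and $\sum\eta_t=\infty$. Let the $\zeta_t$ be martingale differences whose conditional variances are bounded by a continuous function of $\vartheta_t$. Almost surely, either $\vartheta_t$ does not converge, or its limit has $\operatorname{rank}J_f<d$ everywhere.*

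### 4.2 Perpetual Motion

So far, training might always collapse or escape to infinity. The next result excludes both near the optimum when the activation is mildly nonlinear.

**Theorem 4.4.** *Let $d=D\ge2$, $\lambda>0$ and $N\ge2n$. Take networks without biases and with hidden widths at least $D$. For almost every data set, every sufficiently large integer $\beta$, and every integer $s$ sufficiently large given $\beta$, there is a level $c>\min\mathcal L^{f^{-1}}$ such that:*

1. *the set $\mathcal K=\{\mathcal L^{f^{-1}}\le c\}$ is compact and forward invariant under the training flow;*
2. *$\min_{\mathcal K}\|V\|>0$.*

Every run started in $\mathcal K$ thus keeps its exact loss at most $c$, and moves forever with speed bounded away from zero.

## 5 A SOLVABLE EXAMPLE

Draxler et al. illustrate their theorem with a linear model in one dimension. We pass to $D\ge2$ dimensions and give the encoder fixed nonlinear features $\varphi$:

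$$f(x)=A\begin{pmatrix}x\\ \varphi(x)\end{pmatrix},\qquad g(z)=Bz,\qquad d=D,\quad\lambda=0.$$

The data distribution is arbitrary, provided the following moments exist. Assume $\Sigma=\mathbb E[xx^T]$ is positive definite, and normalize the features so that $\mathbb E[\varphi x^T]=0$ and $\mathbb E[\varphi\varphi^T]=I$. Put

$$M=\mathbb E[\partial\varphi/\partial x],\qquad\Delta=M^TM.$$

For a density that permits integration by parts, $\Sigma^{-1}+\Delta$ is the second moment of the score projected onto the span of $x$ and $\varphi$. It equals the Fisher information matrix when the score lies in that span.

**Theorem 5.1.**

1. *For each $\beta>0$, a critical point with $\operatorname{rank}A=D$ exists if and only if $\Sigma\Delta=\Delta\Sigma$.*
2. *Start the training flow at $B=B_0$, $A=(B_0^{-1},0)$, with $B_0$ any invertible matrix. For all sufficiently large $\beta$, there are $Q_\infty\in O(D)$, a skew matrix $\Omega$, and a parameter $\vartheta_*$ with $B_*=\Sigma^{1/2}+O(\beta^{-1})$, such that*
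$$\vartheta(t)-Q_\infty e^{t\Omega}\cdot\vartheta_*\to0$$
*exponentially. In a basis where $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_D)$,*
$$\Omega_{ij}=\frac1{2\beta}\,\frac{(\mu_i-\mu_j)\sqrt{\mu_i\mu_j}}{(\mu_i+\mu_j)(1+\mu_i\mu_j)}\,\Delta_{ij}+O(\beta^{-2}).\tag{3}$$

The generated distribution converges, but the weights do not unless $\Sigma$ and $\Delta$ commute.

**Weight averaging.** The time average of $e^{t\Omega}$ tends to the projection onto $\ker\Omega$. If $\Sigma\Delta\ne\Delta\Sigma$, the time-averaged decoder therefore tends to a matrix of rank at most $D-2$. In the plane, the limit generates a single point.

**Two Gaussians.** Take data from $\frac12\mathcal N(u,\Sigma_0)+\frac12\mathcal N(-u,\Sigma_0)$ with $u\ne0$, and set $h=\Sigma_0^{-1}u$. The score is $-\Sigma_0^{-1}x+h\tanh(h\cdot x)$. Let $\varphi$ be the normalized residual of $\tanh(h\cdot x)$ after regression on $x$. Integration by parts shows that $\Delta$ is a positive multiple of $hh^T$. Since $\Sigma h=(1+u\cdot h)u$, the rotation in part 2 is nonzero unless $u$ is an eigenvector of $\Sigma_0$.

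## 6 CONCLUSION

The free-form surrogate respects latent rotations but is not orthogonal to them. For tanh networks and generic data, this eliminates every full-rank critical point. It does not imply poor samples, but it does mean that convergence theory should be formulated modulo rotations.

Our results have three limits. Theorem 4.1 requires $N\ge2n$ and tanh activations. It does not cover the global skip connections or $E(n)$-networks also used by Draxler et al., which lack the latent symmetry of Section 3.2. Finally, we prove that the limiting motion is a rigid rotation only for the model of Section 5.

---

# Supplementary Materials

## OVERVIEW

- Appendices A.1–A.4 prove Theorem 4.1.
- Appendix A.5 proves Proposition 4.2 and Corollary 4.3.
- Appendix A.6 proves Theorem 4.4.
- Appendix A.7 proves Theorem 5.1.
- Appendix B explains how to remove the torque.

## A THEORETICAL CLAIMS

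Call a penalty *admissible* if it has the form $\frac\lambda2\sum_e\kappa_ew_e^2$, summed over weights, where all $\kappa_e>0$ and the coefficients for $A$ and $B$ do not depend on the latent index. Such a penalty is $O(d)$-invariant.

Rescaling each layer's parameters turns $\sigma_s$ into $\tanh$ and $P$ into an admissible penalty. By (1), it preserves critical points. In A.1–A.4 we therefore take $s=1$ and allow any admissible $P$.

### A.1 Independence of Neurons

Consider a tanh network with $L$ hidden layers:

$$y^0=x,\qquad p^l=W^ly^{l-1}+b^l,\qquad y^l=\tanh p^l,$$

with output $p^{L+1}$. It is *irreducible* if every hidden neuron has a nonzero incoming row and a nonzero outgoing column, and no two neurons of one layer have equal or opposite pairs (incoming row, bias).

We work in the fraction field of the real analytic functions on $\mathbb R^D$. Let $K_l$ be the subfield generated over $\mathbb R$ by all $e^{2p^k_j}$ with $k\le l$, so that $K_0=\mathbb R$ and $y^l_j\in K_l$.

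We use Theorem 3 of Ax (1971) in the following form. If analytic functions $u_1,\dots,u_m$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_m,e^{u_1},\dots,e^{u_m})\ge m+\operatorname{rank}(\partial u_i/\partial x_j).$$

**Lemma A.1.** *For an irreducible network and $1\le l\le L$:*

*(a) the coordinates of $x$ are algebraically independent over $K_l$;*

*(b) the functions $1$, $y^l_j$ and $(y_j^l)^2$, with $j$ ranging over layer $l$, are linearly independent over $K_{l-1}(x)$.*

*Proof.* We induct on $l$. Along the way we build a list of integer combinations $u_i$ of the functions $2p_j^k$ with $k\le l$. The list will be $\mathbb Q$-independent modulo constants, and its exponentials will generate $K_l$.

By irreducibility, together with (b) for layer $l-1$ when $l\ge2$, the $p_j^l$ are nonconstant and distinct up to sign. Modulo constants, the $2p_j^l$ generate a free abelian group. Append to the list integer combinations of them which form a basis of that group.

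For $l\ge2$, the old entries lie in $K_{l-2}(x)$. By (b) for layer $l-1$, any real combination of the $p_j^l$ lying in $K_{l-2}(x)$ is constant. Hence the enlarged list $u_1,\dots,u_m$ is still independent modulo constants.

Temporarily append multiples $\alpha_kx_k$ of the $D$ coordinates. Choosing each $\alpha_k$ outside a countable set preserves independence. The field in Ax's theorem is now generated by the $m+2D$ elements $x_k$, $e^{\alpha_kx_k}$ and $e^{u_i}$, and its transcendence degree is at least $m+2D$. These elements are therefore algebraically independent. This proves (a). It also shows that the exponentials $t=(t_1,t_2,\dots)$ of the entries from layer $l$ are algebraically independent over $K_{l-1}(x)$.

Write $e^{2p_j^l}=c_jt^{\nu_j}$, with $c_j>0$ and nonzero integer vectors $\nu_j$. Suppose there is a nontrivial relation in (b). Substitute $t_i=\tau^{k_i}$, for an integer vector $k$ that is not orthogonal to any $\nu_j$ or any nonzero $\nu_j\pm\nu_{j'}$. After changing signs of neurons, we obtain

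$$y_j^l=\frac{c_j\tau^{m_j}-1}{c_j\tau^{m_j}+1},\qquad m_j>0,$$

with distinct pairs $(c_j,m_j)$.

Among the neurons occurring in the relation, choose $j$ with the largest $m_j$. The point $\tau=c_j^{-1/m_j}e^{i\pi/m_j}$ is a pole of $y_j^l$. It is not a pole of any other occurring neuron: a smaller exponent gives different arguments, and an equal exponent gives a different modulus. The simple pole of $y_j^l$ and the double pole of $(y_j^l)^2$ cannot cancel, a contradiction. ∎

**Lemma A.2** (Grohs and Trödler, 2026, Theorem 1.3). *If a variation of the weights and biases of an irreducible network satisfies $\delta p^{L+1}\equiv0$, it is zero.*

*Proof.* We have $\delta p_j^l\in K_{l-1}(x)$ and

$$\delta p^{l+1}=\delta b^{l+1}+\sum_j\Big(\delta W^{l+1}_{\cdot j}\,y_j^l+W_{\cdot j}^{l+1}\big(1-(y_j^l)^2\big)\,\delta p_j^l\Big).$$

If this vanishes, Lemma A.1(b) gives $\delta p^l=0$, $\delta W^{l+1}=0$ and $\delta b^{l+1}=0$. Descend to $\delta p^1=\delta W^1x+\delta b^1=0$. ∎

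### A.2 Directions the Data Cannot Influence

Call $\vartheta$ *regular* if $f$ and $g$ are irreducible, $B$ is injective, and $J_f$ has rank $d$ somewhere. The last condition makes $A$ surjective.

Merging the two latent layers into one, with weight $BA$ and bias $Ba+b$, presents $G$ as a single network with $L\ge2$ hidden layers. For regular $\vartheta$ this network is irreducible. Indeed, injectivity of $B$ keeps the columns of $BA$ nonzero. Surjectivity of $A$ keeps its rows nonzero and its neurons distinct up to sign. Below, $W^l$, $p^l$, $y^l$ and $K_l$ refer to the merged network.

**Lemma A.3.** *Let $\vartheta$ be regular, and suppose $\langle v(\vartheta,x),\xi\rangle$ is constant in $x$. Then $\xi=\Lambda\cdot\vartheta$ for a skew matrix $\Lambda$ with $\operatorname{tr}(\Lambda J_fJ_g)\equiv0$.*

*Proof.* The entries of $f$, $G$ and $J_g$ lie in $K_L$. Those of $\delta f$, $\delta J_f$ and $\delta G$ are polynomials of degree at most one in $x$ over $K_L$, and $x$ enters them only through $\delta W^1x$. Thus (1) is a polynomial of degree at most two in $x$ over $K_L$. By Lemma A.1(a), its quadratic and linear coefficients vanish.

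*Quadratic part.* With $R=\partial G/\partial p^1$, this part is $-2\beta\,x^TR\,\delta W^1x$. Hence $e^TR\,\delta W^1e\equiv0$ for every constant vector $e$. The left side is the variation of the scalar network $e\cdot G$ when its first bias moves in direction $\delta W^1e$. (A network without biases is regarded here as having zero biases.) This scalar network is irreducible whenever $e$ is not orthogonal to a column of $W^{L+1}$. Lemma A.2 gives $\delta W^1e=0$ for a dense set of $e$, so $\delta W^1=0$.

*Linear part.* This part is now $-2\beta\,x\cdot\delta G$, so $\delta G\equiv0$. By Lemma A.2, only $A,a,B,b$ vary, and

$$\delta B\,A+B\,\delta A=0,\qquad\delta B\,a+B\,\delta a+\delta b=0.$$

Let $B^+$ be a left inverse of $B$. Put $\Lambda=-B^+\delta B$ and $c=\delta a-\Lambda a$. Since $A$ is surjective, we get $\delta A=\Lambda A$, $\delta B=-B\Lambda$ and $\delta b=-Bc$. Now (1) reads

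$$f\cdot(\Lambda f+c)-\operatorname{tr}(\Lambda J_fJ_g)=\text{const}.$$

*Last hidden layer.* The decoder has a hidden layer, so the first term lies in $K_{L-1}$. By the chain rule, the trace equals $\sum_jh_j\,(1-(y_j^L)^2)$ with $h_j\in K_{L-1}$. Lemma A.1(b) forces all $h_j=0$, so the trace vanishes. Then $z\cdot(\Lambda z+c)$ is constant on the image of $f$, which has nonempty interior. Hence $\Lambda$ is skew and $c=0$. ∎

### A.3 Counting Dimensions

All sets below are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use two standard facts (van den Dries, 1998, Chapter 4).

- If all fibers of a definable surjection $Y\to Y'$ have dimension at most $k$, then $\dim Y\le\dim Y'+k$. The same holds with both inequalities reversed.
- A definable set with empty interior has less than full dimension, and its closure is a null set. This applies to the zero set of a nonzero definable analytic function.

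**Lemma A.4.** *Let $d\ge2$, $N\ge2n$, and let $P$ be admissible. The data sets having a regular critical point form a definable set of dimension less than $ND$.*

*Proof.* Put $r=d(d-1)/2\ge1$. For fixed $\vartheta$, let $U\subset\mathbb R^n$ be the span of all differences $v(\vartheta,x)-v(\vartheta,x')$, and let $\rho=\dim U$.

*Step 1: the data sets for which $\vartheta$ is critical have dimension at most $ND-\rho$.* They form a level set of $\Psi(x_1,\dots,x_N)=\sum_iv(\vartheta,x_i)$, which takes values in a translate of $U$. Where $d\Psi$ maps onto $U$, this level set is a manifold of codimension $\rho$.

At any other point there is a unit vector $\xi\in U$ with $\nabla_x\langle v(\vartheta,x_i),\xi\rangle=0$ for all $i$. The analytic function $\langle v(\vartheta,\cdot),\xi\rangle$ is nonconstant, so its critical set has dimension at most $D-1$. Such points therefore form a set of dimension at most $\rho-1+N(D-1)$. This is at most $ND-\rho$, because $N\ge2\rho$.

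*Step 2: a lower bound for $\rho$.* Let $\Theta_0$ be the set of parameters for which $J_fJ_g$ is symmetric at every $x$. Lemma A.3 bounds the dimension of $U^\perp$. For regular $\vartheta$ it gives

$$\rho\ge n-r\quad\text{on }\Theta_0,\qquad\rho\ge n-r+1\quad\text{off }\Theta_0.$$

Moreover, $\dim\Theta_0\le n-1$. To see this, set all parameters to zero except for unit weights along two paths. One leads from latent coordinate 2 to output 1, the other from input 1 to latent coordinate 1. Then $J_fJ_g=e_1e_2^T$ at $x=0$. So the skew part of $J_fJ_g$ at $x=0$ is a nonzero analytic function of $\vartheta$.

*Step 3: the count.* Let $Z$ be the set of pairs (regular critical point, data set). Treating $\Theta_0$ and its complement separately, Steps 1 and 2 give

$$\dim Z\le ND+r-1.$$

Every nonempty fiber of the projection from $Z$ to data sets contains an $O(d)$-orbit. This orbit has dimension $r$, because $A$ is surjective. The image therefore has dimension at most $ND-1$. ∎

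### A.4 Proof of Theorem 4.1

First discard the data sets on which some scalar network $e\cdot f\not\equiv0$ vanishes. These networks are described by at most $n$ parameters, so the discarded set has dimension at most $n+N(D-1)<ND$.

For a remaining data set, let $\vartheta$ be a critical point at which $J_f$ has rank $d$ somewhere. We will turn it into a regular critical point of a possibly narrower architecture.

**The decoder uses every latent direction.** Suppose that $(\partial g/\partial z)\,e\equiv0$ for a unit vector $e$. Take the direction $\delta A=ee^TA$, $\delta a=ee^Ta$. Then $\delta G=0$ and $\operatorname{tr}(\delta J_fJ_g)=e^TJ_fJ_ge=0$. Admissibility gives $\delta P\ge0$. Criticality now implies $\mathbb E_x(e\cdot f)^2=0$. But $e\cdot f\not\equiv0$ by the rank condition, so this data set was discarded. Consequently $g$ is nonconstant, and the first weight matrix of any network representing $g$ is injective.

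**Pruning.** If $f$ or $g$ is reducible, we remove a neuron and obtain a parameter $\bar\vartheta$. In each case below there is an affine map $\iota$ from the smaller parameter space to the larger one, with $\iota(\bar\vartheta)=\vartheta$, which preserves the functions $f$ and $g$ at every parameter. By (1), the per-sample field of the smaller network is $\bar v=d\iota^Tv$. Thus $\bar\vartheta$ is critical for any penalty $\bar P$ with $\nabla\bar P(\bar\vartheta)=d\iota^T\nabla P(\vartheta)$.

1. *Zero outgoing column.* The map $\iota$ reinserts the neuron with its parameters frozen. The remaining penalty coefficients are unchanged.
2. *Zero incoming row.* The neuron is constant. The map $\iota$ reinserts it frozen and subtracts its contribution from the next biases, which are not penalized. Without biases, this contribution is zero. Again the remaining coefficients are unchanged.
3. *Two neurons agree up to sign.* A sign change preserves $f$, $g$ and $P$, so assume they agree. The map $\iota$ copies the incoming weights and bias to both neurons, so the incoming penalty coefficients add. For each pair of outgoing weights $w,w'$ to the same target, put $\bar w=w+w'$, and let $\iota$ freeze $w'$ and set $w=\bar w-w'$. The field $v$ has equal components along $w$ and $w'$, so criticality gives $\lambda\kappa w=\lambda\kappa'w'$. Hence
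$$\lambda\kappa w=\lambda\frac{\kappa\kappa'}{\kappa+\kappa'}\,\bar w,$$
and we give $\bar w$ the coefficient $\kappa\kappa'/(\kappa+\kappa')$.

In all cases $\bar P$ is admissible. No layer becomes empty, because $f$ and $g$ are nonconstant. The process therefore ends at a regular critical point.

The final architecture and penalty depend only on which moves were applied to which neurons, so they belong to a finite list that does not depend on the data. Apply Lemma A.4 to every member of the list. The closure of the union of these exceptional sets and the set discarded above is null. ∎

### A.5 Proofs of Proposition 4.2 and Corollary 4.3

*Proposition 4.2.* The width assumption makes the exact loss finite somewhere. Since $|\sigma_s'|\le1$, the determinant $|\det J_f|$ is bounded by a polynomial in the weight norm. Along a minimizing sequence the weights are therefore bounded. So are the two output biases, because $\sigma_s$, $\mathbb E_x\|f\|^2$ and $\mathbb E_x\|G-x\|^2$ are bounded.

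Pass to a subsequence on which these parameters converge and the hidden biases converge in $[-\infty,\infty]$. On the data, a neuron with diverging bias tends to $\pm s$, and its derivative tends to zero. In the limit, absorb this constant into the next biases, and set the neuron's bias and outgoing weights to zero. This realizes the limiting values of $f$, $J_f$ and $G$ on the data without increasing $P$. The minimum is thus attained. Its finiteness forces $\det J_f(x_i)\ne0$. ∎

*Corollary 4.3.* Put $\tau_t=\sum_{k\le t}\eta_k$. Bounded steps give $\sum_t\eta_t^2/\tau_t^2<\infty$. On the event that $\vartheta_t$ converges, the conditional variances are bounded. The martingale strong law then gives $\tau_t^{-1}\sum_{k\le t}\eta_k\zeta_k\to0$ almost surely on that event. Summing the recursion and dividing by $\tau_t$ yields $V(\lim\vartheta_t)=0$. Apply Theorem 4.1. ∎

### A.6 Proof of Theorem 4.4

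Almost every data set has $\Sigma=\mathbb E_x[xx^T]$ positive definite and satisfies the conclusion of Theorem 4.1 for all positive integers $\beta$ and $s$. Fix such a data set. The activation is jointly smooth in its argument and in $\varepsilon=1/s$, and it is the identity at $\varepsilon=0$. Write $\mathcal L_\varepsilon$ for the exact loss and $V_\varepsilon$ for the surrogate field.

At $\varepsilon=0$ the networks are linear, $f(x)=Fx$ and $g(z)=\tilde Fz$. Then $\mathcal L_0=H+\beta\|\mathcal E\|^2$, where

$$H=\tfrac12\operatorname{tr}(F\Sigma F^T)-\log|\det F|+P,\qquad\mathcal E=(\tilde FF-I)\Sigma^{1/2}.$$

The sublevel sets of $H$ are compact. The set $\mathcal M=\{\mathcal E=0\}$ is nonempty, and $d\mathcal E$ is surjective on it, as one sees by varying the last decoder matrix. By Sard's theorem, choose a regular value $c>\min_{\mathcal M}H$ of $H|_{\mathcal M}$.

We claim that $\|\nabla\mathcal L_0\|\ge\gamma>0$ on $\{\mathcal L_0=c\}$, uniformly for large $\beta$. Otherwise, there are $\beta_j\to\infty$ and points $\vartheta_j$ on these level sets at which

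$$\nabla H+2\beta_j\,d\mathcal E^T\mathcal E\to0.$$

A subsequence converges to some $\vartheta\in\mathcal M$. Since $d\mathcal E$ is surjective there, $\beta_j\mathcal E(\vartheta_j)$ is bounded. Hence $\beta_j\|\mathcal E(\vartheta_j)\|^2\to0$, so $H(\vartheta)=c$. Also $\nabla H(\vartheta)$ is normal to $\mathcal M$. This contradicts the choice of $c$.

On $\{\mathcal L_0\le c\}$ we have $\tilde F-F^{-1}=O(\beta^{-1/2})$, and

$$\langle V_0-\nabla\mathcal L_0,\xi\rangle=-\operatorname{tr}\big(\delta F\,(\tilde F-F^{-1})\big).$$

For large $\beta$, it follows that $\langle V_0,\nabla\mathcal L_0\rangle>0$ on $\{\mathcal L_0=c\}$. Fix such a $\beta$.

By the determinant bound in A.5, the set $\{(\varepsilon,\vartheta):0\le\varepsilon\le1,\ \mathcal L_\varepsilon(\vartheta)\le c\}$ is compact. The strict inequality therefore persists on $\{\mathcal L_\varepsilon=c\}$ for small $\varepsilon$, and so does $\min\mathcal L_\varepsilon<c$. Thus $\mathcal K$ is compact and forward invariant. The exact loss is finite on $\mathcal K$, so Theorem 4.1 shows that $V_\varepsilon$ has no zero there. ∎

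### A.7 Proof of Theorem 5.1

Put $C=\operatorname{diag}(\Sigma,I)$, $\Pi=(I,0)$, $\bar M=\binom IM$ and $E=BA-\Pi$. The training flow is

$$\dot A=-AC+B^T\bar M^T-2\beta B^TEC,\qquad\dot B=-2\beta ECA^T.$$

**Critical points.** Let $Y=\bar M+2\beta C\Pi^T$. The equation $\dot A=0$ means

$$A=(I+2\beta B^TB)^{-1}B^TY^TC^{-1}.$$

Since $Y$ has rank $D$, this matrix has rank $D$ exactly when $B$ is invertible. In that case $\dot B=0$ is equivalent to $EY=0$. With $S=BB^T$, this reads

$$(S^{-1}+2\beta I)^{-1}\,Y^TC^{-1}Y=\Pi Y.$$

Now $\Pi Y=I+2\beta\Sigma$ and $Y^TC^{-1}Y=\Sigma^{-1}(I+2\beta\Sigma)^2+\Delta$. The condition becomes

$$S^{-1}=\Sigma^{-1}+\Delta(I+2\beta\Sigma)^{-1}.$$

The right side is symmetric exactly when $\Delta$ commutes with $\Sigma$, and it is then positive definite. This proves part 1.

**Dynamics modulo rotations.** Set $\varepsilon=1/(2\beta)$, $X=E/\varepsilon$ and $T=XC(\Pi+\varepsilon X)^T$. While $B$ is invertible, we have $\dot B=-TB^{-T}$ and

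$$\begin{aligned}\dot S&=-(T+T^T),\\ \varepsilon\dot X&=S\bar M^T-(\Pi+\varepsilon X)C-SXC-TS^{-1}(\Pi+\varepsilon X).\end{aligned}\tag{4}$$

The initial condition is $(S,X)=(B_0B_0^T,0)$. Split $X=(X_1,X_2)$ like $\Pi$. At $\varepsilon=0$ we have $T=X_1\Sigma$, and the right side of the second equation is

$$\big(S-\Sigma-ST-TS^{-1},\ \ S(M^T-X_2)\big).$$

For positive definite $S$, this is affine in $X$, and its linear part has negative eigenvalues. For $X_1$, the reason is that it is minus the product of the positive definite operators $X_1\mapsto X_1\Sigma$ and $T\mapsto ST+TS^{-1}$.

Let $X^0(S)$ be its unique zero. Substituting it into the first equation gives the reduced flow. In an eigenbasis of $S$, with eigenvalues $s_i$, this flow reads

$$\dot S_{ij}=-\gamma_{ij}(S-\Sigma)_{ij},\qquad\gamma_{ij}=\frac1{s_i+1/s_j}+\frac1{s_j+1/s_i}>0.$$

The function $\operatorname{tr}(S^{-1}\Sigma)+\log\det S$ has compact sublevel sets in the positive definite cone. Its derivative along the reduced flow is $-\sum_{ij}\gamma_{ij}(S-\Sigma)_{ij}^2/(s_is_j)$. Hence the reduced flow converges to $\Sigma$ from every start. Its linearization there has negative eigenvalues.

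By the implicit function theorem, (4) has an equilibrium

$$(S_\varepsilon,X_\varepsilon)=\big(\Sigma,(0,M^T)\big)+O(\varepsilon).$$

**Convergence.** Put $u=S-S_\varepsilon$ and $w=X-X_\varepsilon-dX^0(\Sigma)u$. Then

$$\dot u=\mathsf A_1u+\mathsf Bw+e_1,\qquad\varepsilon\dot w=\mathsf A_2w+e_2.$$

Here $\mathsf A_1$, $\mathsf A_2$ and $\mathsf B$ are fixed operators, the first two have negative eigenvalues, and

$$\|e_i\|\le c\,(\varepsilon+\|u\|+\|w\|)(\|u\|+\|w\|).$$

Choose Euclidean norms in which $\mathsf A_1$ and $\mathsf A_2$ are strictly dissipative. Choose $\kappa$ so large that the dissipation of $\mathsf A_1$ dominates $\mathsf Bw$ whenever $\kappa\|w\|\le\|u\|$. For small $\varepsilon$, the quantity $\max(\|u\|,\kappa\|w\|)$ then decays exponentially in a neighborhood whose size does not depend on $\varepsilon$.

We now apply Tikhonov's theorem (Khalil, 2002, Theorem 11.1). When the fast system is exponentially stable, uniformly on compact sets, the solution at any fixed time $t>0$ tends to the reduced solution $(S(t),X^0(S(t)))$ as $\varepsilon\to0$. Taking $t$ large and then $\varepsilon$ small puts our trajectory in the above neighborhood. It thus converges exponentially to $(S_\varepsilon,X_\varepsilon)$.

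**Rotation.** Write $B=S^{1/2}Q^T$ with $Q\in O(D)$, and $\dot Q=Q\,\Omega(t)$. From $\dot B=-TB^{-T}$ we obtain

$$\Omega(t)=S^{-1/2}TS^{-1/2}+S^{-1/2}\tfrac d{dt}S^{1/2}.$$

This converges exponentially to $\Omega=S_\varepsilon^{-1/2}T_\varepsilon S_\varepsilon^{-1/2}$. The derivative of $Qe^{-t\Omega}$ is therefore exponentially small, so $Qe^{-t\Omega}$ has a limit $Q_\infty$. The asserted convergence follows, with $B_*=S_\varepsilon^{1/2}$ and $A_*=S_\varepsilon^{-1/2}(\Pi+\varepsilon X_\varepsilon)$.

At the equilibrium, $T_\varepsilon$ is skew, $X_1=O(\varepsilon)$, and $T_\varepsilon=X_1\Sigma+\varepsilon\Delta+O(\varepsilon^2)$. The first block of the second equation in (4) gives

$$S_\varepsilon-\Sigma=\Sigma(T_\varepsilon-\varepsilon\Delta)+T_\varepsilon\Sigma^{-1}+O(\varepsilon^2).$$

Subtracting the transpose yields

$$\big(\mu_i+\mu_j+\mu_i^{-1}+\mu_j^{-1}\big)(T_\varepsilon)_{ij}=\varepsilon(\mu_i-\mu_j)\Delta_{ij}+O(\varepsilon^2).$$

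Since $\Omega_{ij}=(T_\varepsilon)_{ij}/\sqrt{\mu_i\mu_j}+O(\varepsilon^2)$, this is (3). ∎

## B PRACTICAL GUIDE TO REMOVING THE TORQUE

Take any architecture as in Section 3.2, with $\mathcal I$ invertible along the trajectory. Let $\Omega(\vartheta)$ solve (2), and follow

$$\dot\vartheta=-V(\vartheta)-\Omega(\vartheta)\cdot\vartheta.\tag{5}$$

This is an orthogonal projection of the update that backpropagation has already computed. It affects only $A$, $a$ and $B$, and requires solving one $d\times d$ Lyapunov equation.

If $\vartheta(t)$ solves the training flow and $\dot Q=-Q\,\Omega(\vartheta(t))$ with $Q(0)=I$, then $Q(t)\cdot\vartheta(t)$ solves (5), by equivariance. The two flows therefore generate the same distribution at every time, and every steady rotation of the training flow becomes a rest point of (5). In the setting of Theorem 5.1(2), the corrected speed decays exponentially. The weights then converge to a full-rank model, and so does their time average.
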